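\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remarks}[theorem]{Remarks}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\title{A moment proof of the central limit theorem for the weighted quadratic variations of some fractional Brownian sheets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We give a short proof of R\'eveillac's theorem on the stable convergence of the finite-dimensional laws of the weighted quadratic variations of a fractional Brownian sheet with Hurst indices $\alpha,\beta<\frac12$, $\alpha+\beta>\frac12$. The proof is a single computation of moments with Wick's formula. The weight function is of class $\mathcal C^4$, with no growth condition. A separate argument extends the convergence from bounded continuous to bounded Borel test functions.
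\end{abstract}

\section{Introduction}

The weighted quadratic variations of a process are sums of its squared increments, each multiplied by a function of the current position. For a fractional Brownian sheet $W$ with Hurst indices $\alpha$ and $\beta$, the centered and normalized sums are
\begin{equation}\label{eq:Xn}
X^n_{(s,t)}:=\frac1n\sum_{i=1}^{[ns]}\sum_{j=1}^{[nt]}f\big(W_{(\frac{i-1}n,\frac{j-1}n)}\big)\big(n^{2(\alpha+\beta)}|\Delta_{i,j}W|^2-1\big),\qquad (s,t)\in[0,1]^2,
\end{equation}
where $\Delta_{i,j}W$ is the rectangular increment of $W$ over $[\frac{i-1}n,\frac in]\times[\frac{j-1}n,\frac jn]$. Assume that $0<\alpha,\beta<\frac12$ and $\alpha+\beta>\frac12$. For $f\in\mathcal C^4(\R)$ satisfying moment conditions, R\'eveillac \cite[Theorem 3.1]{Reveillac} showed that the finite-dimensional laws of $X^n$ converge stably to those of
\begin{equation}\label{eq:X}
X_{(s,t)}:=\sigma_{\alpha,\beta}\int_0^s\int_0^t f(W_{(u,v)})\,dB_{(u,v)},
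\end{equation}
where $B$ is a standard Brownian sheet independent of $W$ and $\sigma_{\alpha,\beta}$ is given by \eqref{eq:sigma} below. We give a simpler proof of this result, and remove the moment conditions (Theorem \ref{thm:main}).

\medskip
Two methods have been used for theorems of this kind. The first, due to Nourdin and Nualart \cite{NN}, is the one followed in \cite{Reveillac}. It derives a differential equation for the conditional characteristic function, and it requires estimates on the first two Malliavin derivatives of $X^n$. For fractional Brownian motion, Malliavin calculus also gives rates of convergence \cite{NNP,MN}. The second method, used for fractional Brownian motion by Nourdin, Nualart and Tudor \cite{NNT}, freezes the weight on a coarser grid. It needs a stable limit theorem for unweighted sums and an estimate of the freezing error. Liu and Tindel \cite{LT} turned it into a transfer principle based on rough paths. Unweighted variations of the sheet are studied in \cite{RST,PR}.

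\medskip
We instead compute all the moments of $X^n$ with the weights left in place. Wick's formula writes each moment as a finite sum over graphs. A connected component with $v$ vertices and $q$ free legs contributes a factor of order at most
\[
n^{2-v-(\alpha+\beta)q}.
\]
This tends to zero unless the component is a double edge, and the double edges produce the moments of \eqref{eq:X}. This one count gives the conditional normality, the variance and the stability together. We use no Malliavin derivative of $X^n$, no differential equation, no second grid and no limit theorem for unweighted sums.

The diagram method is classical: it is how Breuer and Major \cite{BM} treated unweighted sums. For the second moment, our computation is essentially that of \cite[Lemma 4.2]{Reveillac} and \cite[Proposition 8]{NNT}. Yamagishi and Yoshida \cite{YY} also use graphs to bound the order of functionals of fractional Brownian motion. Our observation is that the second moment computation extends to all orders at no extra cost, and then proves the whole limit theorem. We have not found this proof in the literature.

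\medskip
The paper is organized as follows. Section \ref{sec:prelim} fixes the notation. In Section \ref{sec:main} we state the theorem and prove the stable convergence, using three lemmas established in Section \ref{sec:lemmas}. Stable convergence concerns continuous test functions, and these are what the argument of \cite{Reveillac} covers. The theorem there is nevertheless worded for bounded measurable test functions. Section \ref{sec:borel}, which is not needed for the stable convergence, proves this stronger assertion too.

\section{Preliminaries and notations}\label{sec:prelim}

\subsection{The fractional Brownian sheet}

For $H\in(0,1)$ let $K^H(s,s'):=\frac12(s^{2H}+s'^{2H}-|s-s'|^{2H})$.

\begin{definition}
The fractional Brownian sheet with Hurst indices $(\alpha,\beta)$ is the centered Gaussian process $(W_z)_{z\in[0,1]^2}$ with $\E[W_{(s,t)}W_{(s',t')}]=K^\alpha(s,s')K^\beta(t,t')$.
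\end{definition}

We take a continuous version of $W$ (see \cite{ALP}), which vanishes on the axes. It is defined on $(\Omega,\mathcal F,\P)$, where $\mathcal F$ is generated by $W$. Put $\gamma:=\alpha+\beta$ and $I_n:=\{1,\dots,n\}^2$. For $k=(i,j)\in I_n$ let
\[
z_k:=\Big(\frac{i-1}n,\frac{j-1}n\Big),\qquad \xi_k:=n^{\gamma}\Delta_{i,j}W .
\]
The $\xi_k$ are standard Gaussian variables with $\E[\xi_k\xi_l]=\rho(k-l)$, where
\[
\rho(c_1,c_2):=r_\alpha(c_1)\,r_\beta(c_2),\qquad r_H(c):=\tfrac12\big(|c+1|^{2H}+|c-1|^{2H}-2|c|^{2H}\big).
\]
The constant in \eqref{eq:X}, which is the same as in \cite{Reveillac}, is
\begin{equation}\label{eq:sigma}
\sigma=\sigma_{\alpha,\beta}:=\Big(2\sum_{c\in\Z^2}\rho(c)^2\Big)^{1/2}.
\end{equation}

\subsection{Gaussian integration by parts}

Let $(N_0,\dots,N_r)$ be a centered Gaussian vector, possibly degenerate. If $\psi\in\mathcal C^1(\R^r)$ and its gradient have polynomial growth, then
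\begin{equation}\label{eq:ibp}
\E[N_0\,\psi(N_1,\dots,N_r)]=\sum_{i=1}^r\E[N_0N_i]\,\E[\partial_i\psi(N_1,\dots,N_r)].
\end{equation}
Accordingly, for $G=\psi(W_{y_1},\dots,W_{y_r})$ and $k\in I_n$ we write
\[
D_kG:=\sum_{i=1}^r\E[\xi_kW_{y_i}]\,\partial_i\psi(W_{y_1},\dots,W_{y_r}).
\]
The $D_k$ act on $\psi$ as differential operators with constant coefficients, so they commute. We denote by $\mathcal C_b^q$ the functions whose derivatives of orders $0,\dots,q$ are bounded and continuous.

\section{Convergence of finite-dimensional laws}\label{sec:main}

The process $X$ is defined on a product extension of $(\Omega,\mathcal F,\P)$ carrying $B$, with expectation $\tilde\E$. Given $W$, the integral in \eqref{eq:X} is the Wiener integral of a continuous function.

\begin{theorem}\label{thm:main}
Let $0<\alpha<\frac12$ and $0<\beta<\frac12$ with $\alpha+\beta>\frac12$, and let $f\in\mathcal C^4(\R)$. For all $t_1,\dots,t_m\in[0,1]^2$, every bounded Borel function $g:\R^m\to\R$ and every integrable $\mathcal F$-measurable random variable $Z$,
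\begin{equation}\label{eq:main}
\E\big[g(X^n_{t_1},\dots,X^n_{t_m})Z\big]\underset{n\to\infty}{\longrightarrow}\tilde\E\big[g(X_{t_1},\dots,X_{t_m})Z\big].
\end{equation}
\end{theorem}

\begin{remarks}
1) The hypotheses include the cases (i), (ii) and (ii') of \cite[Theorem 3.1]{Reveillac} and every $f$ satisfying hypothesis (H) there. The integrability of $Z$, implicit in \cite{Reveillac}, is needed for \eqref{eq:main} to make sense.

2) For continuous $g$ the proof also applies when one or both indices equal $\frac12$.
\end{remarks}

\begin{proof}[Proof of Theorem \ref{thm:main} for continuous $g$]
\emph{Step 1: reductions.} If we modify $f$ outside $[-R,R]$, each side of \eqref{eq:main} changes by at most $2\|g\|_\infty\E[|Z|\one_{\{\sup|W|>R\}}]$. This tends to $0$ as $R\to\infty$, so we may assume that $f$ has compact support.

Fix $\lambda_1,\dots,\lambda_m\in\R$ and let $a:=\sum_j\lambda_j\one_{[0,t_j]}$, where $[0,t_j]$ is the rectangle with opposite corners $0$ and $t_j$. Put
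\begin{equation}\label{eq:SV}
S_n(f):=\frac1n\sum_{k\in I_n}a(k/n)f(W_{z_k})(\xi_k^2-1),\qquad V(f):=\sigma^2\int_{[0,1]^2}a(z)^2f(W_z)^2\,dz .
\end{equation}
Then $\sum_j\lambda_jX^n_{t_j}=S_n(f)$. Given $W$, the variable $S(f):=\sum_j\lambda_jX_{t_j}$ is centered Gaussian with variance $V(f)$. It is enough to prove that
\begin{equation}\label{eq:cf}
\E\big[Ze^{\ii S_n(f)}\big]\longrightarrow\tilde\E\big[Ze^{\ii S(f)}\big]=\E\big[Ze^{-V(f)/2}\big]
\end{equation}
for $Z=e^{\ii L}$, with $L$ a finite real linear combination of values of $W$. Indeed, these variables span a dense subspace of $L^1(\mathcal F)$, so \eqref{eq:cf} extends to all integrable $Z$. L\'evy's continuity theorem under the measures $Z^\pm d\P$ then gives \eqref{eq:main}.

For $Z=e^{\ii L}$, Lemma \ref{lem:moments} below states that
\begin{equation}\label{eq:moments}
\E[Z\,S_n(h)^p]\longrightarrow\tilde\E[Z\,S(h)^p]\qquad\text{for all }p\ge1\text{ and }h\in\mathcal C_b^{2p}(\R).
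\end{equation}

\emph{Step 2: smooth weights.} Let $h\in\mathcal C_c^\infty(\R)$. Since $|e^{\ii x}-\sum_{q<2p}(\ii x)^q/q!|\le x^{2p}/(2p)!$, it follows from \eqref{eq:moments} that
\[
\limsup_n\big|\E[Ze^{\ii S_n(h)}]-\tilde\E[Ze^{\ii S(h)}]\big|\le\frac{2\,\tilde\E[S(h)^{2p}]}{(2p)!}=\frac{2\,\E[V(h)^p]}{2^p\,p!}.
\]
As $V(h)$ is bounded, the right-hand side tends to $0$ as $p\to\infty$. Thus \eqref{eq:cf} holds for $h$.

\emph{Step 3: weights of class $\mathcal C^4$.} Apply \eqref{eq:moments} to $f-h\in\mathcal C_b^4$, with $p=2$ and $Z=1$:
\[
\lim_n\E\big[|S_n(f)-S_n(h)|^2\big]=\E[V(f-h)]\le\sigma^2\|a\|_\infty^2\|f-h\|_\infty^2 .
\]
Letting $h\to f$ uniformly, so that $V(h)\to V(f)$, we obtain \eqref{eq:cf} for $f$.
\end{proof}

\section{Useful lemmas}\label{sec:lemmas}

From now on $C$ denotes a constant that does not depend on $n$ or on the summation indices. The first lemma contains two standard covariance bounds; compare \cite[Lemma 5]{NNT}.

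\begin{lemma}\label{lem:cov}
If $\alpha,\beta\le\frac12$, then $\sum_{c\in\Z^2}|\rho(c)|\le4$, and $|\E[\xi_kW_z]|\le n^{-\gamma}$ for all $k\in I_n$ and $z\in[0,1]^2$.
\end{lemma}

\begin{proof}
Let $H\le\frac12$. We have $r_H(0)=1$ and, by concavity, $r_H(c)\le0$ for $c\ne0$. Since $\sum_{|c|\le M}r_H(c)=(M+1)^{2H}-M^{2H}\ge0$, we get $\sum_c|r_H(c)|\le2$. Next, the inequality $|x^{2H}-y^{2H}|\le|x-y|^{2H}$ gives $|K^H(s,x)-K^H(s,y)|\le|x-y|^{2H}$. Hence $|\E[\xi_kW_z]|\le n^\gamma n^{-2\alpha}n^{-2\beta}=n^{-\gamma}$.
\end{proof}

The second lemma is Wick's formula (see \cite{Janson}) in the presence of a weight. Take $p$ vertices $1,\dots,p$, each with two legs. A \emph{diagram} is a set of disjoint pairs of legs, called edges, none of which joins a vertex to itself. Legs that belong to no edge are \emph{free}.

\begin{lemma}\label{lem:wick}
Let $G=\psi(W_{y_1},\dots,W_{y_r})$ with $\psi\in\mathcal C_b^{2p}$, and let $k_1,\dots,k_p\in I_n$. Then
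\begin{equation}\label{eq:diagram}
\E\Big[G\prod_{u=1}^p(\xi_{k_u}^2-1)\Big]=\sum_{\text{\rm diagrams}}\ \prod_{\text{\rm edges }uu'}\rho(k_u-k_{u'})\ \E\Big[\Big(\prod_{\text{\rm free legs at }u}D_{k_u}\Big)G\Big],
\end{equation}
where the last product has one factor for each free leg of the diagram.
\end{lemma}

\begin{proof}
Apply \eqref{eq:ibp} to $\E[G\,\xi_{l_1}\cdots\xi_{l_q}]$ with $N_0=\xi_{l_1}$, where $q\le2p$. The factor $\xi_{l_1}$ either is paired with another factor $\xi_{l_j}$, giving $\rho(l_1-l_j)$, or turns $G$ into $D_{l_1}G$. By induction,
\begin{equation}\label{eq:wick}
\E[G\,\xi_{l_1}\cdots\xi_{l_q}]=\sum_\pi\ \prod_{\{j,j'\}\in\pi}\rho(l_j-l_{j'})\ \E\Big[\Big(\prod_{j\text{ unpaired}}D_{l_j}\Big)G\Big],
\end{equation}
where $\pi$ runs over all sets of disjoint pairs in $\{1,\dots,q\}$. Now expand $\prod_u(\xi_{k_u}^2-1)$. Pairing the two legs of one vertex gives the factor $\rho(0)=1$. By inclusion--exclusion, the terms $-1$ therefore cancel exactly the pairings that contain such a pair.
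\end{proof}

\begin{lemma}\label{lem:moments}
If $\alpha,\beta\le\frac12$ and $\gamma>\frac12$, then \eqref{eq:moments} holds.
\end{lemma}

\begin{proof}
Put $F_k:=a(k/n)h(W_{z_k})$ for $k\in I_n$, and $F_k:=0$ otherwise. Then
\[
\E[ZS_n(h)^p]=n^{-p}\sum_{k_1,\dots,k_p\in I_n}\E\Big[G\prod_{u=1}^p(\xi_{k_u}^2-1)\Big],\qquad G:=ZF_{k_1}\cdots F_{k_p}.
\]
We insert \eqref{eq:diagram} and estimate the contribution of each of the finitely many diagrams.

The variable $G$ is a function of a fixed number of values of $W$, with derivatives up to order $2p$ bounded uniformly in $n,k_1,\dots,k_p$. By Lemma \ref{lem:cov}, the expectation on the right of \eqref{eq:diagram} is thus at most a constant times one factor $n^{-\gamma}$ for each free leg.

The sum over $k_1,\dots,k_p$ of the product of the $|\rho(k_u-k_{u'})|$ factorizes over the connected components of the diagram. A component with $v$ vertices gives at most $4^{v-1}n^2$: keep a spanning tree, bound the other edges by $1$, and sum over the leaves one at a time. So the contribution of a diagram is bounded by
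\begin{equation}\label{eq:count}
C\prod_{\text{components}}n^{2-v-\gamma q},
\end{equation}
where $v$ and $q$ are the numbers of vertices and free legs of the component.

If $v=1$, then $q=2$ and the exponent is $1-2\gamma<0$. If $v\ge2$, the exponent is negative unless $v=2$ and $q=0$, in which case it is zero. Hence \eqref{eq:count} tends to $0$ unless every component consists of two vertices joined by two edges.

For odd $p$ there is no such diagram, and the limit is $0=\tilde\E[ZS(h)^p]$. For even $p$ there are $(p-1)!!$ ways to match the vertices, and two ways to join the legs of each matched pair. Therefore
\[
\E[ZS_n(h)^p]=(p-1)!!\,\E[ZV_n^{p/2}]+o(1),\qquad V_n:=2\sum_{c\in\Z^2}\rho(c)^2\,\frac1{n^2}\sum_{k\in I_n}F_kF_{k+c}.
\]
The path $W$ is continuous and $a$ is a step function. So for each $c$ the Riemann sum $n^{-2}\sum_kF_kF_{k+c}$ converges to $\int a(z)^2h(W_z)^2dz$, and it is bounded by $\|a\|_\infty^2\|h\|_\infty^2$. Thus $V_n\to V(h)$ boundedly, and the limit is $(p-1)!!\,\E[ZV(h)^{p/2}]=\tilde\E[ZS(h)^p]$.
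\end{proof}

This completes the proof of the stable convergence.

\section{Measurable test functions}\label{sec:borel}

To allow discontinuous $g$ we show that the laws cannot concentrate on small sets. We use the fibering method of Davydov and Lifshits \cite{DL}, which consists in averaging over a family of small perturbations of $W$.

The hypotheses are those of Theorem \ref{thm:main}. As in Step 1 of Section \ref{sec:main}, we may assume that $f$ has compact support. The horizontal and vertical lines through $t_1,\dots,t_m$ cut $(0,1]^2$ into rectangles $Q_1,\dots,Q_d$ of the form $(s,s']\times(t,t']$. Let $Y^n$ and $Y$ be the vectors of increments of $X^n$ and $X$ over these rectangles, so that
\[
Y^n_j=\frac1n\sum_{k/n\in Q_j}f(W_{z_k})(\xi_k^2-1).
\]
By Section \ref{sec:main}, $Y^n\to Y$ stably. Moreover $(X^n_{t_1},\dots,X^n_{t_m})$ and its limit are the images of $Y^n$ and $Y$ under one fixed linear map. Since $Y_j$ may have an atom at $0$, we use the reference measure $\mu:=(\delta_0+dx)^{\otimes d}$ on $\R^d$.

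\begin{lemma}\label{lem:ac}
If $A_r\subset\R^d$ are Borel sets with $\mu(A_r)\to0$, then $\lim_r\limsup_n\P(Y^n\in A_r)=0$.
\end{lemma}

\begin{proof}[End of the proof of Theorem \ref{thm:main}]
Let $g$ be a bounded Borel function on $\R^d$. By Lusin's theorem there are continuous functions $g_r$, bounded by $\|g\|_\infty$, such that the measure of $A_r:=\{g_r\ne g\}$ tends to $0$ both under $\mu$ and under the law of $Y$. We know that $\E[g_r(Y^n)Z]\to\tilde\E[g_r(Y)Z]$ for each $r$. Letting $r\to\infty$, Lemma \ref{lem:ac} and the integrability of $Z$ give the same for $g$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:ac}]
Let $J$ be the random set of indices $j$ such that $f(W)$ is not identically zero on $Q_j$.

\emph{Step 1: almost surely, for $j\notin J$, $f$ vanishes on a neighborhood of $W(\overline Q_j)$.}
The range $W(\overline Q_j)$ is a.s.\ a nondegenerate interval. For $j\notin J$ it lies in one of the countably many nondegenerate components of $\{f=0\}$. By symmetry, it suffices to show that the maximum of $W$ on $\overline Q_j$ has no atom.

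Write $W_z=W_{(1,1)}R(z)+W'_z$, where $R(z):=\E[W_zW_{(1,1)}]$ is positive off the axes and $W'$ is independent of $W_{(1,1)}$. Given $W'$ and $c\in\R$, there is at most one value of $W_{(1,1)}$ for which the maximum equals $c$ and is attained off the axes. That event therefore has probability zero. If the maximum is attained on an axis, then $W\le0$ on a segment of $\overline Q_j$ along which $W$ is a positive multiple of a fractional Brownian motion $(b_s)_{0\le s\le s_0}$. This also has probability zero: as $\theta\to0$ the correlations between $b_{s_0\theta},\dots,b_{s_0\theta^r}$ tend to $0$, so $\P(b\le0\text{ on }[0,s_0])\le2^{-r}$ for every $r$.

\emph{Step 2: the perturbation.} Let $\phi(z):=e^{-\langle\eta,z\rangle}$ with $\eta\in(0,1)^2$, and
\[
M_j:=\sigma^2\int_{Q_j}\phi(z)f(W_z)\,dz .
\]
For $j\in J$, $M_j$ is a nonzero analytic function of $\eta$, so it vanishes only on a Lebesgue null set. By Fubini's theorem we can fix a deterministic $\eta$ such that a.s.\ $M_j\ne0$ for all $j\in J$. Put $\phi_{j,l}:=(\phi\one_{Q_j})(l/n)\in[0,1]$ and, for $\tau\in[0,1]^d$,
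\[
U^j_z:=\sum_{l\in I_n}\phi_{j,l}\,\E[W_z\xi_l]\,\xi_l,\qquad W^\tau:=W+\frac1n\sum_{j=1}^d\tau_jU^j .
\]
The normalized increments of $U^j$ are $\zeta^j_k:=\sum_l\phi_{j,l}\,\rho(k-l)\xi_l$. Let $\xi^\tau$ and $Y^n(\tau)$ be defined as $\xi$ and $Y^n$, with $W^\tau$ in place of $W$. Both fields vanish on the axes, so $Y^n(\tau)$ is the same function of $\xi^\tau$ as $Y^n$ is of $\xi$.

The matrix $\Gamma:=(\rho(k-l))_{k,l\in I_n}$ has norm at most $4$, by Lemma \ref{lem:cov}. For $\tau\in[0,\varepsilon]^d$ with $\varepsilon\le1$, we have $\xi^\tau=(I+n^{-1}\Gamma\Phi)\xi$, where $\Phi$ is diagonal with entries in $[0,\varepsilon]$. So $\xi$ and $\xi^\tau$ have the laws of $\Gamma^{1/2}N$ and $\Gamma^{1/2}(I+T)N$, where $N$ is a standard Gaussian vector and $T:=n^{-1}\Gamma^{1/2}\Phi\Gamma^{1/2}$. The $n^2$ eigenvalues $x$ of $T$ lie in $[0,4\varepsilon/n]$. Hence the relative entropy of $(I+T)N$ with respect to $N$ is $\sum_x(x+\frac{x^2}2-\log(1+x))\le\sum_xx^2\le16\varepsilon^2$. Pinsker's inequality yields, for every Borel set $A$,
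\begin{equation}\label{eq:tv}
\P(Y^n\in A)\le\P(Y^n(\tau)\in A)+3\varepsilon,\qquad\tau\in[0,\varepsilon]^d .
\end{equation}

\emph{Step 3: the derivative in $\tau$.} We have $\|\zeta^j_k\|_2\le4$ and $\|U^j_{z_k}\|_2^2\le4\sum_l\E[W_{z_k}\xi_l]^2$. The last sum is a product of two one-parameter sums, for $H=\alpha$ and $H=\beta$. Each is at most $2n^{-2H}\sum_{u=1}^nw_u^2$, where $w_u:=u^{2H}-(u-1)^{2H}$. Since $\sum_{u=1}^nw_u=n^{2H}$ and $w_u\to0$, we get
\begin{equation}\label{eq:U}
\max_{j,k}\|U^j_{z_k}\|_2\longrightarrow0 .
\end{equation}
Now
\[
\partial_{\tau_i}Y^n_j(\tau)=\frac1{n^2}\sum_{k/n\in Q_j}\Big(2f(W^\tau_{z_k})\,\xi^\tau_k\,\zeta^i_k+f'(W^\tau_{z_k})\,U^i_{z_k}\big((\xi^\tau_k)^2-1\big)\Big).
\]
By \eqref{eq:U}, H\"older's inequality and the equivalence of Gaussian moments, the supremum over $\tau$ of the distance between this expression and
\begin{equation}\label{eq:lln}
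\frac2{n^2}\sum_{k/n\in Q_j}\ \sum_{l\in I_n}f(W_{z_k})\,\phi_{i,l}\,\rho(k-l)\,\xi_k\xi_l
\end{equation}
tends to $0$ in $L^1$. For $G=f(W_{z_k})f(W_{z_{k'}})$, formula \eqref{eq:wick} gives
\[
\big|\E\big[G\,(\xi_k\xi_l-\rho(k-l))(\xi_{k'}\xi_{l'}-\rho(k'-l'))\big]\big|\le C\big(|\rho(k-k')|+|\rho(k-l')|+n^{-2\gamma}\big).
\]
So replacing $\xi_k\xi_l$ by $\rho(k-l)$ in \eqref{eq:lln} causes a mean square error $O(n^{-2}+n^{-2\gamma})$. What remains is a Riemann sum as in Lemma \ref{lem:moments}, with limit $\one_{\{i=j\}}M_j$. Thus the Jacobian matrix of $\tau\mapsto Y^n(\tau)$ converges in probability, uniformly in $\tau$, to $M:=\mathrm{diag}(M_1,\dots,M_d)$.

\emph{Step 4: conclusion.} Let $\kappa:=\frac12\min(1,\min_{j\in J}|M_j|)$, which is a.s.\ positive. Let $\Omega_n$ be the event that, for all $\tau\in[0,1]^d$, the Jacobian matrix is within $\kappa$ of $M$ in operator norm and $Y^n_j(\tau)=0$ for every $j\notin J$. By \eqref{eq:U},
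\[
\E\Big[\sup_{\tau,k}|W^\tau_{z_k}-W_{z_k}|^2\Big]\le\frac d{n^2}\sum_{j,k}\|U^j_{z_k}\|_2^2\longrightarrow0 .
\]
Together with Steps 1 and 3 and the continuity of $W$, this shows that $\P(\Omega_n)\to1$.

On $\Omega_n$, fix $(\tau_j)_{j\notin J}$. The map $(\tau_j)_{j\in J}\mapsto(Y^n_j(\tau))_{j\in J}$ is then injective with a $\kappa^{-1}$-Lipschitz inverse, and the other coordinates of $Y^n(\tau)$ vanish. Hence $\{\tau\in[0,1]^d:Y^n(\tau)\in A\}$ has Lebesgue measure at most $\kappa^{-d}\mu(A)$. Averaging \eqref{eq:tv} over $\tau\in[0,\varepsilon]^d$ gives
\[
\limsup_n\P(Y^n\in A)\le3\varepsilon+\E\big[1\wedge\big((\varepsilon\kappa)^{-d}\mu(A)\big)\big].
\]
Take $A=A_r$, let $r\to\infty$, and then let $\varepsilon\to0$.
\end{proof}

\end{document}
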